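# Hausdorff Content of the Kernel and the Worst-Case Uniform Rate of Conditional U-statistics Adaptive to Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Bouzebda, Ferfache and El-hadjali bound the uniform deviation of a kernel-weighted U-statistic of order $m$ in terms of the volume dimension $v$ of a design in $\mathbb R^d$, under a weak tail condition on the smoothing kernel $K$. We determine how far their rate can be improved. Let $K$ be bounded, square integrable and of VC type, and let the design give mass $O(r^v)$ to balls of radius $r$, where $v>0$. When $K^2$ has a finite Choquet integral with respect to $v$-dimensional Hausdorff content, we find the worst-case rate of $K$, logarithm included, for bandwidths with $nh^v/\log n\to\infty$ and $h\le 1/\log n$. Finiteness of this integral is necessary and sufficient for the kernel density estimator to attain the $v$-dimensional rate under all such designs. For $m\ge2$, the order of the statistic costs nothing in the rate if and only if $|K|$ has a finite Choquet integral. For $m\ge 2$, $v<d$, and integrable kernels of Hölder smoothness $s$ that satisfy the tail condition with exponent two, the power of $h$ in the earlier bound is optimal if and only if $s\le d-v$. For Stute's ratio estimator on a flat design of integer dimension $v<d$, a signed Lipschitz kernel of this kind can destroy uniform consistency, with no bias present, whenever $\liminf nh^{mv}/\log n=0$. Our upper bound for the ratio, which assumes a nondegenerate denominator and a bounded centring, extends to right-censored data.*

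*Keywords:* conditional U-processes, volume dimension, Hausdorff content, Frostman measures, lower bounds, VC classes.

## 1 Introduction

Conditional U-statistics were introduced by Stute (1991) to estimate regression functions that involve several observations at once. Conditional variances and conditional rank correlations are examples. Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent random vectors with common law $P$, where $X_i\in\mathbb R^d$ has law $P_X$, called the design. The target is
$$r(\varphi,\mathbf t)=\mathbb E[\varphi(Y_1,\dots,Y_m)\mid (X_1,\dots,X_m)=\mathbf t],\qquad \mathbf t=(t_1,\dots,t_m)\in\mathbb R^{dm}.$$
Write $K_{t,h}(x)=K((t-x)/h)$, and let $I(m,n)$ be the set of $m$-tuples of distinct integers in $\{1,\dots,n\}$. Put
$$V_n(\varphi,h,\mathbf t)=\frac{(n-m)!}{n!}\sum_{\mathbf i\in I(m,n)}\varphi(Y_{i_1},\dots,Y_{i_m})\prod_{j=1}^mK_{t_j,h}(X_{i_j}).$$
Stute's estimator is $\hat r_n(\varphi,h,\mathbf t)=V_n(\varphi,h,\mathbf t)/V_n(1,h,\mathbf t)$. We leave out the customary factor $h^{-dm}$, which cancels in the ratio. For a class $\mathscr F$ of functions $\varphi$, the basic quantity is
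$$D_n(h)=\sup_{\varphi\in\mathscr F}\ \sup_{\mathbf t\in\mathbb R^{dm}}|V_n(\varphi,h,\mathbf t)-\mathbb EV_n(\varphi,h,\mathbf t)|.$$

For designs with a bounded density, Einmahl and Mason (2005) controlled such deviations uniformly in $h$ when $m=1$, and Dony and Mason (2008) treated general $m$. Kim et al. (2019) dispensed with the density in the case of the kernel density estimator. Their volume dimension is the supremum of the exponents $v$ for which balls of radius $r$ have mass $O(r^v)$. They assume the tail condition
$$\int_0^\infty r^{v-1}\sup_{\|x\|\ge r}|K(x)|^k\,dr<\infty,\tag{$T_k$}$$
with $k=2$ by default, and they prove a lower bound that misses their upper bound by a logarithmic factor. Kernel smoothing under singular designs has since been studied by Wu and Wu (2020), Bae and Polonik (2026), and Schafgans and Zinde-Walsh (2026), among others.

Bouzebda et al. (2023) carried the framework of Kim et al. over to order $m$. Set
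$$L_n(h)=|\log h|\vee\log\log n,\qquad \sigma_n(h)=\sqrt{h^vL_n(h)/n}.$$
In our normalisation their rate is
$$D_n(h)=O\big(h^{(m-1)v/2}\sigma_n(h)\big).\tag{1.1}$$
They leave $k$ unspecified in $(T_k)$. We read it as $k=2$, the value that controls the variance.

There is a natural reason to think that (1.1) is wasteful. If each of the $m-1$ variables integrated out in the first Hoeffding projection contributes a factor $h^v$, the rate should be
$$D_n(h)=O\big(h^{(m-1)v}\sigma_n(h)\big).\tag{1.2}$$
After division by $h^{mv}$, this no longer depends on $m$. For designs with densities, this effect is present in Stute's pointwise central limit theorem and in the uniform rates of Graham et al. (2021) for dyadic regression. Chen and Kato (2020) give general maximal inequalities that use a separate variance for each projection.

The purpose of this paper is to show that (1.2) is false under the hypotheses that lead to (1.1), even for probability density kernels, and to identify the correct rate. A kernel may be large on a set that has tiny Lebesgue measure and still carries all the mass of a singular design. The right measure of its level sets is Hausdorff content. In these terms we obtain:

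1. matching upper and lower bounds for each kernel whose square is integrable against Hausdorff content, a class that includes every kernel satisfying $(T_2)$;
2. a necessary and sufficient replacement for the condition of Kim et al., and a necessary and sufficient condition for (1.2);
3. the best exponent over kernels of given smoothness, which shows that (1.1) is optimal exactly when the smoothness does not exceed the codimension $d-v$.

The upper bound is proved by established empirical process methods. The main contribution is the lower bounds and the resulting characterisations, which we have not seen elsewhere, even for $m=1$. They use a version, with a constraint on total mass, of the duality between Choquet integrals and Frostman measures due to Adams (1988); see also Ponce and Spector (2023).

Section 2 states the results for $D_n$ and gives examples. Section 3 treats the ratio estimator and censored data, and Section 4 lists what remains open. The proofs are in Section 5, and the published inequalities they use are stated in the Appendix.

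## 2 Main Results

Fix $m\ge1$ and $0<v\le d$. We write $B(x,r)$ for the open Euclidean ball. A class $\mathscr G$ with envelope $\bar G$ is of *VC type* if there are constants $A,\nu$ such that
$$\mathcal N\big(\mathscr G,L_2(Q),\varepsilon\|\bar G\|_{L_2(Q)}\big)\le (A/\varepsilon)^\nu,\qquad 0<\varepsilon\le1,$$
for every probability measure $Q$ with $0<\|\bar G\|_{L_2(Q)}<\infty$.

**Assumption D.** $P_X(B(x,r))\le C_0r^v$ for all $x\in\mathbb R^d$ and $r>0$.

**Assumption K.** $K$ is Borel, $\kappa=\sup|K|<\infty$ and $0<\int K^2<\infty$. The class $\{K_{t,h}:t\in\mathbb R^d,\ h>0\}$ is of VC type with envelope $\kappa$. It is pointwise measurable when $h$ is restricted to any compact interval.

**Assumption F($p$)**, where $2<p\le\infty$. The class $\mathscr F$ is pointwise measurable and of VC type with envelope $F$. If $p=\infty$, then $F$ is bounded. Otherwise, $\mathbb E[F^p(Y_1,\dots,Y_m)\mid X_1,\dots,X_m]$ is bounded.

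Assumption D holds for every $v$ below the volume dimension, taken over all of $\mathbb R^d$. It holds at the volume dimension itself under Assumption 1 of Kim et al. (2019).

The $v$-dimensional Hausdorff content of $E\subset\mathbb R^d$ is
$$\mathcal H(E)=\inf\Big\{\sum_ir_i^v:\ E\subset\bigcup_iB(x_i,r_i)\Big\}.$$
Put $H(u)=\mathcal H(\{|K|>u\})$, and define
$$I_k(K)=\int_0^\kappa ku^{k-1}H(u)\,du,\qquad \Lambda(h)=\int_0^\kappa\min\{1,h^vH(u)\}\,du .$$
Thus $I_k(K)$ is the Choquet integral of $|K|^k$ with respect to $\mathcal H$. Condition $(T_k)$ implies $I_k(K)<\infty$, by Lemma 5.1. The rate attached to $K$ is
$$R_n(h)=\Lambda(h)^{m-1}\sigma_n(h).$$

**Theorem 2.1.** *Assume D, K, F($p$) and $I_2(K)<\infty$. Let $\gamma=(p-2)/(p+2m-2)$, with $\gamma=1$ if $p=\infty$. Let $a_n=c(\log n/n)^{\gamma/v}$ for some $c>0$. Then*
$$\limsup_{n\to\infty}\ \sup_{a_n\le h\le1}\frac{D_n(h)}{R_n(h)}\le C\qquad a.s.,$$
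*where $C<\infty$ depends on $P$ only through the bounds in D and F($p$).*

Since $\gamma/v\ge(1-2/p)/(dm)$, these bandwidth ranges contain those of Dony and Mason (2008), and the parts below $1$ of those of Bouzebda et al. (2023).

Call a sequence of bandwidths *admissible* if $h_n\le1/\log n$ and $nh_n^v/\log n\to\infty$. The first restriction only ensures that $L_n(h_n)=|\log h_n|$. The next theorem shows that $R_n$ cannot be improved for any kernel.

**Theorem 2.2.** *Assume K, let $\mathscr F=\{1\}$, and let $(h_n)$ be admissible.*

*(i) There are $c>0$ and designs $P_X^{(n)}$, satisfying D with $C_0=1$, under which*
$$\mathbb P\{D_n(h_n)\ge cR_n(h_n)\}\to1.$$

*(ii) Let $\varepsilon_n>0$ and $\liminf\varepsilon_n=0$. There is a single design, satisfying D with $C_0=1$ and of volume dimension exactly $v$, under which*
$$\limsup_{n\to\infty}\frac{D_n(h_n)}{\varepsilon_nR_n(h_n)}=\infty\qquad a.s.$$

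*(iii) If $I_2(K)=\infty$, the conclusion of (ii) also holds with $\varepsilon_n=1$.*

Part (ii) is an individual lower bound, in the spirit of Györfi et al. (2002, Chapter 3).

Say that a rate $\rho_n(h)$ is *universal* for $K$ if, under D and F($\infty$), it is always true that
$$\limsup_{n\to\infty}\ \sup_{c(\log n/n)^{1/v}\le h\le1}D_n(h)/\rho_n(h)<\infty\qquad\text{a.s., for every }c>0.$$

**Corollary 2.3.** *Assume K.*

*(i) For $m=1$, the rate $\sigma_n(h)$ is universal if and only if $I_2(K)<\infty$.*

*(ii) For $m\ge2$, the rate $h^{(m-1)v}\sigma_n(h)$ is universal if and only if $I_1(K)<\infty$.*

*When the relevant integral is infinite, the rate already fails for $\varphi\equiv1$, along any prescribed admissible sequence.*

With $\varphi\equiv 1$, part (i) concerns the kernel density estimator. It identifies the weakest condition that can replace $(T_2)$ in Kim et al. (2019).

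We now ask which rates occur among integrable kernels. For $s>0$, let $\mathcal C^s$ consist of the functions with bounded derivatives up to order $\lceil s\rceil-1$, those of highest order being Hölder of exponent $s-\lceil s\rceil+1$. In particular, $\mathcal C^1$ is the class of bounded Lipschitz functions. Let $\mathscr K(k,s)$ be the set of integrable $K\in\mathcal C^s$ that satisfy $\int K=1$ and $(T_k)$.

A design with compact support $S$ is *$v$-regular* if $P_X(B(x,r))\asymp r^v$ for $x\in S$ and $0<r\le1$. The normalised volume on a compact smooth submanifold of dimension $v$ is an example.

**Theorem 2.4.** *Let $m\ge2$, $0<v<d$, $1<k\le2$ and $s>0$. Put*
$$q=\min\Big\{k,\ 1+\frac{d-v}{s}\Big\}.$$

*(i) Every $K\in\mathscr K(k,s)$ satisfies Assumption K and $I_2(K)<\infty$. Under D and F($p$), with $a_n$ as in Theorem 2.1 and $a_n\le b_n\to0$,*
$$\sup_{a_n\le h\le b_n}\frac{D_n(h)}{h^{(m-1)v/q}\sigma_n(h)}\to0\qquad a.s.$$

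*(ii) Let $P_X$ be any $v$-regular design, with support $S$. Let $Y$ be a uniform random sign independent of $X$, and let $\mathscr F=\{\operatorname{sgn}(y_1)\}$. For every admissible $(h_n)$ and every positive $(\varepsilon_n)$ with $\liminf\varepsilon_n=0$, there is an even probability density $K\in\mathscr K(k,s)$ such that*
$$\limsup_{n\to\infty}\frac{D_n(h_n)}{\varepsilon_nh_n^{(m-1)v/q}\sigma_n(h_n)}=\infty\qquad a.s.$$
*This remains true when $\mathbf t$ is restricted to $S^m$.*

**Remark 2.5.** Take $k=2$. If $s\le d-v$, then $q=2$. The $O$ in (1.1) can then be replaced by $o$, but no prescribed factor tending to zero can be gained over the class, on any $v$-regular design. This covers Lipschitz kernels on every compact smooth submanifold of dimension $1\le v\le d-1$. If $s>d-v$, then (1.1) improves by a power of $h$. The best exponent in that case depends on the ambient dimension, and it reaches that of (1.2) for no finite $s$.

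### 2.1 Examples of kernels

Assumption K holds in the first two examples by Lemma 5.3.

**Example 2.6.** The product Cauchy kernel $\pi^{-d}\prod_i(1+x_i^2)^{-1}$ decays like $\|x\|^{-2}$ along the axes, so it violates $(T_2)$ when $v\ge4$. Its suprema over the unit lattice cubes are summable, and $H(u)$ is at most a constant times the number of cubes on which the supremum exceeds $u$. Hence $I_1(K)<\infty$, and (1.2) is universal for every $v$.

**Example 2.7.** The spherical spectral cut-off kernel is $K(x)=c\|x\|^{-d/2}J_{d/2}(\|x\|)$. It is square integrable but not absolutely integrable. By the asymptotics of Bessel functions, for small $u$ the set $\{|K|>u\}$ lies in a ball of radius $O(u^{-2/(d+1)})$ and fills a fixed proportion of it. So $H(u)\asymp u^{-2v/(d+1)}$ and $I_2(K)<\infty$. As $h\to0$,
$$\Lambda(h)\asymp\begin{cases}h^v,&v<(d+1)/2,\\ h^v|\log h|,&v=(d+1)/2,\\ h^{(d+1)/2},&v>(d+1)/2.\end{cases}$$
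For $m\ge 2$, the rate (1.2) is therefore universal exactly when $v<(d+1)/2$.

**Example 2.8.** Let $v<d$ be an integer and let $v/2<a<v$. For $x=(x',x'')\in\mathbb R^v\times\mathbb R^{d-v}$, put $A=1+\|x'\|^2$ and
$$K(x)=c\,\big\{A\,(1+\|A^vx''\|^{4d})\big\}^{-a/2}.$$
Integration in $x''$ leaves a multiple of $A^{-a/2-v(d-v)}$, so $K$ is a probability density for suitable $c$. It is a bounded monotone function of a polynomial, hence of VC type (Nolan and Pollard, 1987). Since $K(x)\le C(1+\|x\|)^{-a}$, it satisfies $(T_2)$. For small $u$, the set $\{K>u\}$ contains a $v$-dimensional disc of radius $\asymp u^{-1/a}$. Therefore $H(u)\asymp u^{-v/a}$ and $\Lambda(h)\asymp h^a$. Thus every exponent strictly between those of (1.1) and (1.2) is the worst-case exponent of an explicit density.

## 3 Extension to Stute's Estimator and to the Censored Case

Fix $S\subset\mathbb R^d$. With the usual centring $\bar r_h(\varphi,\mathbf t)=\mathbb EV_n(\varphi,h,\mathbf t)/\mathbb EV_n(1,h,\mathbf t)$, put
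$$\Delta_n(h)=\sup_{\varphi\in\mathscr F}\ \sup_{\mathbf t\in S^m}|\hat r_n(\varphi,h,\mathbf t)-\bar r_h(\varphi,\mathbf t)|.$$

**Assumption R.** There are $c_0>0$ and $0<h_0\le1$ such that $\mathbb EK_{t,h}(X)\ge c_0h^v$ for $t\in S$ and $h\le h_0$. Moreover, $\bar r_h(\varphi,\mathbf t)$ is bounded over $h\le h_0$, $\varphi\in\mathscr F$ and $\mathbf t\in S^m$.

**Theorem 3.1.** *Assume D, K, F($\infty$), R and $I_2(K)<\infty$, and let $(h_n)$ be admissible. Almost surely, $V_n(1,h,\mathbf t)/\mathbb EV_n(1,h,\mathbf t)\to1$ uniformly in $h_n\le h\le h_0$ and $\mathbf t\in S^m$, and*
$$\limsup_{n\to\infty}\ \sup_{h_n\le h\le h_0}\frac{h^{mv}\Delta_n(h)}{R_n(h)}<\infty.\tag{3.1}$$
*In particular, if $m\ge2$, then $\Delta_n(h_n)=o\big(\sqrt{|\log h_n|/(nh_n^{mv})}\big)$ a.s.*

The power $h^{mv}$ in the last bound is necessary. The example below has no bias, and its denominator is uniformly consistent.

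**Theorem 3.2.** *Let $m\ge2$ and let $v$ be an integer with $1\le v\le d$. Let $X=(X',0)$, where $X'$ has a density $f\in C_c^\infty(\mathbb R^v)$ that is positive on $[-1,1]^v$. Put $S=[-1,1]^v\times\{0\}$. Let $(h_n)$ be admissible, and let $\varepsilon_n>0$ with $\liminf\varepsilon_n=0$.*

*There are a Lipschitz kernel satisfying K and $(T_2)$, a bounded real response $Y$, and a bounded function $\varphi$ with the following properties. We have $h^{-v}\mathbb EK_{t,h}(X)\to f(t')$ uniformly in $t=(t',0)\in S$ as $h\to0$. Both $r(\varphi,\cdot)$ and $\mathbb EV_n(\varphi,h,\cdot)$ vanish identically. For $\mathscr F=\{\varphi\}$,*
$$\limsup_{n\to\infty}\ \frac{\Delta_n(h_n)}{\varepsilon_n\sqrt{|\log h_n|/(nh_n^{mv})}}=\infty\qquad a.s.$$
*If $v<d$, the kernel is integrable and $\int K=1$. If $v=d$, it satisfies $\int_{B(0,R)}K=1$ for all $R\ge1$.*

**Corollary 3.3.** *Take the design and the set $S$ of Theorem 3.2, with $v<d$ and $m\ge2$. For an admissible $(h_n)$, the following are equivalent.*

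*(a) $\Delta_n(h_n)\to0$ a.s. for all responses, classes and integrable kernels that satisfy K, $(T_2)$, F($\infty$) and R.*

*(b) $\liminf nh_n^{mv}/\log n>0$.*

**Remark 3.4.** If $I_1(K)<\infty$, then (3.1) gives $\Delta_n(h_n)\to0$ for every admissible sequence. For $v=d$, the content $\mathcal H$ is comparable to Lebesgue measure, so every absolutely integrable kernel has $I_1(K)<\infty$. This is why the integral of $K$ in Theorem 3.2 is only a principal value when $v=d$.

Now let $Y$ be real and censored on the right by a variable $Y'$ that is independent of $(X,Y)$. Assume that both have continuous distribution functions. Let $G$ be that of $Y'$, and let $G_n$ be its Kaplan–Meier estimator. Suppose that $\mathbb P(Y\wedge Y'>\tau)>0$ and that each $\varphi\in\mathscr F$ vanishes outside $(-\infty,\tau]^m$. The weighted estimator of Bouzebda et al. (2023) is obtained by multiplying each term in the numerator of $\hat r_n$ by
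$$\prod_{j=1}^m\frac{\mathbb 1\{Y_{i_j}\le Y'_{i_j}\}}{1-G_n(Y_{i_j})}.$$

**Corollary 3.5.** *Under these conditions and those of Theorem 3.1, the bound (3.1) holds for the weighted estimator, with the same centring $\bar r_h$.*

## 4 Concluding Remarks

For a kernel with $I_2(K)<\infty$, the single function $\Lambda$ determines the worst-case rate at every order $m$. Density estimation needs only $K^2$ to be integrable against Hausdorff content, whereas the rate (1.2) needs the same of $|K|$. The rate (1.1) is the extreme case allowed by the gap between these two conditions.

Several questions remain. When $I_2(K)=\infty$, we prove that $R_n$ fails but do not find the exact order. The designs in Theorem 2.2(ii) and (iii) have unbounded support, unlike those in Theorems 2.4 and 3.2, and a formula for each kernel over regular designs may need a different capacity. Theorem 3.2 uses signed kernels and integer $v$. We do not discuss whether the bandwidth range in Theorem 2.1 is optimal, and under censoring we prove only an upper bound.

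## 5 Mathematical Developments

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $|\mu|$ for the total mass of a measure and $\|\cdot\|_r$ for the $L_r$ norm of a random variable. Let $\mathcal M$ be the set of compactly supported Borel measures with $\mu(B(x,r))\le r^v$ for all $x$ and $r$.

### 5.1 Preliminary lemmas

**Lemma 5.1.** *Let $K$ be bounded and Borel, with $\int K^2>0$.*

*(a) $\Lambda$ is nondecreasing, and $h^{-v}\Lambda(h)$ increases to $I_1(K)$ as $h\downarrow0$. Also $ch^v\le\Lambda(h)\le\kappa$ for $h\le1$.*

*(b) Under D, $\mathbb E|K_{t,h}(X)|\le C\Lambda(h)$ and $\mathbb EK_{t,h}^2(X)\le C_0I_2(K)h^v$.*

*(c) Condition $(T_k)$ implies $I_k(K)<\infty$, which implies $H(u)=o(u^{-k})$ as $u\downarrow0$. For $k>1$, the last property implies $\Lambda(h)=o(h^{v/k})$.*

*Proof.* (a) Use monotone convergence. We have $\Lambda(1)>0$, because $\sum r_i^v\ge(\sum r_i^d)^{v/d}$ shows that $\mathcal H(E)\ge c\,\mathrm{Leb}(E)^{v/d}$.

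(b) The set $\{|K_{t,h}|>u\}$ has content $h^vH(u)$, and D gives $P_X\le C_0\mathcal H$. Integrate in $u$.

(c) Let $\psi(r)=\sup_{\|x\|\ge r}|K(x)|$. Then $H(u)\le(\sup\{r:\psi(r)>u\})^v$, so Fubini's theorem gives $I_k(K)\le v\int r^{v-1}\psi(r)^kdr$. Next, $u^kH(u)\le\int_0^uky^{k-1}H(y)\,dy\to0$. Finally, for every $\eta>0$ we have $H(u)\le\eta u^{-k}+C_\eta$. Hence
$$\Lambda(h)\le \tfrac{k}{k-1}(\eta h^v)^{1/k}+\kappa C_\eta h^v. \qquad\square$$

Without the constraint on mass, and for lower semicontinuous functions, the next lemma is in Adams (1988). Our proof is modelled on the greedy algorithm for polymatroids (Edmonds, 1970).

**Lemma 5.2.** *Let $f\ge0$ be bounded and Borel, and let $0<M<\infty$. There is $\mu\in\mathcal M$ with $|\mu|\le M$ and*
$$\int f\,d\mu\ge c_d\int_0^\infty\min\{M,\mathcal H(\{f>u\})\}\,du .$$

*Proof.* Call a compactly supported measure *feasible* if it gives mass at most $\ell(Q)^v$ to each half-open dyadic cube $Q$ of side $\ell(Q)$. Up to factors depending only on $d$, this is the condition defining $\mathcal M$. So it suffices to find a feasible $\mu$.

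Assume $f\le1$ and put $E_i=\{f>2^{-i}\}$. By Theorem A.3, each $E_i$ carries a feasible measure $\nu_i$ of mass $c\min\{M,\mathcal H(E_i)\}$, where $c\le1$ depends only on $d$. We construct feasible measures $0=\mu_0\le\mu_1\le\cdots$, with $\mu_i$ carried by $E_i$ and $|\mu_i|=|\nu_i|/2$.

Suppose that $\mu_{i-1}$ is given. The functions $0\le g\le1$ for which $\mu_{i-1}+g\nu_i$ is feasible form a nonempty weakly compact subset of $L_2(\nu_i)$. Choose one that maximises $\int g\,d\nu_i$, and put $\lambda=\mu_{i-1}+g\nu_i$. Let $A$ be the union of the dyadic cubes with $\lambda(Q)>\ell(Q)^v/2$.

Replacing $g$ by $\min\{1,g+1/2\}$ outside $A$ preserves feasibility. Indeed, a cube contained in $A$ is unaffected, and any other cube has mass at most $\ell(Q)^v/2$ and gains at most $\nu_i(Q)/2$. By maximality, $g=1$ almost everywhere outside $A$.

The cubes defining $A$ have bounded sides, so $A$ is the disjoint union of the maximal ones. Thus $\nu_i(A)\le2\lambda(A)$, and
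$$|\lambda|\ge\lambda(A)+\nu_i(A^c)\ge|\nu_i|/2\ge|\mu_{i-1}|.$$
Take $\mu_i=\mu_{i-1}+\theta g\nu_i$, with $\theta\in[0,1]$ chosen to give the required mass.

For every $N$ we now have $\int f\,d\mu_N\ge\sum_{i=1}^N2^{-i-2}|\nu_i|$. The integral on the right in the statement is at most $\sum_{i\ge1}2^{-i}\min\{M,\mathcal H(E_i)\}$. It remains to take $N$ large. $\square$

The next proof uses the random extraction argument of Dudley (1978). For a related criterion in dimension one, see Giné and Nickl (2009).

**Lemma 5.3.** *If $K$ is Hölder continuous and $|K(x)|\le C(1+\|x\|)^{-a}$ for some $a>0$, then $\{K_{t,h}\}$ is of VC type with envelope $\kappa$.*

*Proof.* Assume $\kappa=1$ and let $0<\varepsilon\le1$. There is a step function $K^\varepsilon$ with $|K^\varepsilon|\le1$ and $\sup|K-K^\varepsilon|\le\varepsilon/4$ that is constant on the half-open cells cut out by $N\le(C/\varepsilon)^C$ hyperplanes perpendicular to the axes.

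For points $x_1,\dots,x_l$, the vector $(K^\varepsilon_{t,h}(x_i))_{i\le l}$ is determined by the signs of $lN$ affine functions of $(t,h)\in\mathbb R^{d+1}$. It therefore takes at most $(ClN)^{d+1}$ values.

Suppose that $M\ge2$ of the functions $K_{t,h}$ are $\varepsilon$-separated in $L_2(Q)$. Their step versions are $\varepsilon/2$-separated, so any two of these differ with $Q$-probability at least $\varepsilon^2/16$. A sample from $Q$ of size $l=\lceil32\varepsilon^{-2}\log M\rceil$ distinguishes all pairs with positive probability. Hence $M\le(CN\varepsilon^{-2}\log M)^{d+1}$. Since $(\log M)^{d+1}\le C\sqrt M$, we get $M\le(C/\varepsilon)^C$. $\square$

The measurability required in Assumption K is automatic for continuous kernels.

**Lemma 5.4.** *(a) Let $g_j(i)$, for $j\le l$ and $i\le n$, be real numbers with $|\sum_ig_j(i)|\le2$ and $\sum_ig_j(i)^2\le\eta\le1$ for each $j$. Then*
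$$\Big|\sum_{\mathbf i\in I(l,n)}\prod_{j=1}^lg_j(i_j)-\prod_{j=1}^l\sum_{i=1}^ng_j(i)\Big|\le C_l\,\eta .$$

*(b) Let $\mu=\mathbb Eg(X)\ne0$, where $g$ and $P_X$ may depend on $n$. Put $W=\sum_{\mathbf i\in I(m-1,n)}\prod_jg(X_{i_j})$, and let $W_i$ be the same sum over the tuples that avoid $i$. If $\mathbb Eg^2(X)/(n\mu^2)\to0$, then $W/(n\mu)^{m-1}\to1$ and $\max_i|W_i/(n\mu)^{m-1}-1|\to0$ in probability.*

*Proof.* (a) By inclusion–exclusion, the difference is a linear combination of products $\prod_{B}\sum_i\prod_{j\in B}g_j(i)$. There is one product for each partition of $\{1,\dots,l\}$ into blocks $B$, not all singletons, and the coefficients do not depend on $n$. A singleton contributes at most $2$ in absolute value. A larger block contributes at most $\eta^{|B|/2}\le\eta$.

(b) By Chebyshev's and Markov's inequalities, the numbers $g(X_i)/(n\mu)$ have sum tending to $1$ and sum of squares tending to $0$, in probability. Their largest absolute value then also tends to $0$. Apply (a). $\square$

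For $m=1$ we read $W=1$. The grouping in the next proof is a familiar device for Rademacher sums; compare Montgomery-Smith (1990).

**Lemma 5.5.** *Let $(\ell_i,c_i)$, $i\le n$, be i.i.d. in $\{0,\dots,N\}\times[-\kappa,\kappa]$, with $\mathbb E[c_1^2\mathbb 1\{\ell_1=l\}]\ge\tau^2$ for $1\le l\le N$. Let $\omega_i\ge1$ be arbitrary random weights. Let $\xi_i$ be independent uniform signs, independent of all these variables, and put $\Sigma_l=\sum_{i:\ell_i=l}\xi_ic_i\omega_i$. If $\log N\ge30$ and $n\tau^2\ge\kappa^2\log N$, then*
$$\mathbb P\Big\{\max_{1\le l\le N}|\Sigma_l|\ge\tfrac1{10}\sqrt{n\tau^2\log N}\Big\}\ge1-\frac9{\log N}.$$

*Proof.* Call $l$ good if $\sum_{\ell_i=l}c_i^2\ge n\tau^2/2$. The variance of this sum is at most $\kappa^2$ times its mean, so $l$ fails to be good with probability at most $4/\log N$. By Markov's inequality, at least $N/2$ indices are good with probability at least $1-8/\log N$.

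Condition on everything except the signs, and put $u=\lfloor(\log N)/5\rfloor\ge(\log N)/6$. Since $\kappa^2\le n\tau^2/(4u)$, the terms of a good sum can be split greedily into $u$ groups, each with $\sum c_i^2\ge n\tau^2/(4u)$.

The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, each group therefore contributes at least $\frac14\sqrt{n\tau^2/u}$ with probability at least $3/32>e^{-5/2}$. So a good sum satisfies
$$\Sigma_l\ge\tfrac14\sqrt{un\tau^2}\ge\tfrac1{10}\sqrt{n\tau^2\log N}$$
with probability at least $N^{-1/2}$. The sums are conditionally independent, and $e^{-\sqrt N/2}\le1/\log N$. $\square$

### 5.2 Proof of Theorem 2.1

By scaling, assume $\kappa=1$, and $F\le1$ if $p=\infty$. Let $n=2^\ell$ be large and put $T=T_n=(n/\log n)^{(1-\gamma)/2}$. Fix a dyadic number $h=2^{-i}\in[a_{2n},1]$. Abbreviate $L=L_n(h)$, $\Lambda=\Lambda(h)$ and $R=R_n(h)$. We have
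$$nh^v\ge c\log n,\qquad L\le C\log n,\qquad T\log n\le C\sqrt{nh^vL}.\tag{5.1}$$
The first two inequalities are immediate. For the third, if $h^v\le n^{-\gamma/2}$, use $L\ge c\log n$ and $h\ge a_{2n}$. Otherwise, use $nh^v\ge n^{1-\gamma/2}$.

**Truncated part.** Let $\mathscr G$ consist of the functions
$$\Phi(z_1,\dots,z_m)=\varphi(\mathbf y)\mathbb 1\{F(\mathbf y)\le T\}\prod_jK_{t_j,h'}(x_j),$$
with $\varphi\in\mathscr F$, $\mathbf t\in\mathbb R^{dm}$ and $h/2\le h'\le h$. Write $U_n\Phi$ for the U-statistic with kernel $\Phi$. We shall prove that
$$\Big\|\sup_{\Phi\in\mathscr G}|U_n\Phi-P^m\Phi|\Big\|_L\le CR.\tag{5.2}$$

The class $\mathscr G$ is of VC type with envelope $\bar F=F\mathbb 1\{F\le T\}$, and its characteristics do not depend on $n$ or $h$. This is the usual stability of VC type under products (Einmahl and Mason, 2000, Lemma A.1).

For $J\subset\{1,\dots,m\}$, let $\Phi_J$ be obtained by integrating the variables outside $J$ against $P$. By Jensen's inequality, applied with the measures $Q\otimes P^{m-|J|}$, the class $\{\Phi_J\}$ has the same characteristics for the envelope $((\bar F^2)_J)^{1/2}$. This envelope is at most $T$, and its $L_2(P^{|J|})$ norm is at most a constant. By Lemma 5.1(b),
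$$|\Phi_J|\le CT\Lambda^{m-|J|}\prod_{j\in J}|K_{t_j,h'}(x_j)|.\tag{5.3}$$
Hoeffding's decomposition reads $\Phi-P^m\Phi=\sum_{J\neq\emptyset}\pi\Phi_J$, where $\pi$ centres a function in each of its variables. We bound each term.

*Linear terms.* Take $J=\{1\}$; the other singletons are treated in the same way. By the Cauchy–Schwarz inequality,
$$\Phi_J(z_1)^2\le C\Lambda^{m-1}K^2_{t_1,h'}(x_1)\int F^2\prod_{j\ge2}|K_{t_j,h'}(x_j)|\,dP^{m-1}.$$
Integrate in $z_1$ and condition on the covariates. This gives $P\Phi_J^2\le\sigma^2$, where $\sigma=C\Lambda^{m-1}h^{v/2}$. By (5.1) and (5.3), $|\Phi_J|\le C\sigma\sqrt{n/L}$. By Lemma 5.1(a), $\log(1/\sigma)\le CL$. So (A.1), with $r=L$, bounds the linear term by $C\sigma\sqrt{L/n}=CR$.

Let $P_n$ be the empirical measure. The same inequality (A.1), applied to the functions $K^2_{t,h'}$ with $\sigma=Ch^{v/2}$, gives
$$\Big\|\sup_{t,h'}P_nK^2_{t,h'}\Big\|_L\le Ch^v+C\sqrt{h^vL/n}\le Ch^v.\tag{5.4}$$

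*The other terms.* Let $|J|=j\ge2$. By Theorem A.2, it suffices to bound the $L_L$ norm of
$$n^{-j}\sup_{\Phi}\Big|\sum_{\mathbf i\in I(j,n)}\xi^1_{i_1}\cdots\xi^j_{i_j}\Phi_J(Z^1_{i_1},\dots,Z^j_{i_j})\Big|.\tag{5.5}$$
Condition on the $j$ independent samples, and let $Q$ be the product of their empirical measures. Since $R\ge cn^{-m}$ and $T\le n$, the class $\{\Phi_J\}$ contains an $R$-net for $L_2(Q)$ with at most $n^C$ elements. Restricting (5.5) to the net changes it by at most $R$.

Apply the moment inequality of Theorem A.2 with an exponent $r\asymp\log n$, $r\ge L$, and bound the $r$th power of the maximum over the net by the sum of the $r$th powers. The conditional $L_L$ norm of (5.5) is then at most
$$R+C(\log n/n)^{j/2}\sup_\Phi\|\Phi_J\|_{L_2(Q)}.$$
By (5.3), (5.4) and the independence of the samples, its unconditional norm is at most
$$R+CT\Lambda^{m-j}(h^v\log n/n)^{j/2}.$$
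Now $(h^v\log n/n)^{1/2}\le Ch^v\le C\Lambda$. So the second term is at most $C\Lambda^{m-1}T\log n/n$, which is at most $CR$ by (5.1). This proves (5.2).

The supremum in (5.2), computed from $n'\ge n$ observations, is a reversed submartingale in $n'$. By Doob's inequality, it exceeds $e^3CR$ for some $n'\ge n$ with probability at most $e^{-3L}\le(\log n)^{-3}$. There are $O(\log n)$ dyadic values of $h$, so these probabilities are summable over $h$ and $\ell$.

By Lemma 5.1(a), $R_n(h)\le CR_{n'}(h')$ for $n\le n'\le2n$ and $h/2\le h'\le h$. The Borel–Cantelli lemma now gives the theorem for the truncated part.

**Remainder part.** This part vanishes if $p=\infty$. Otherwise, its contribution to $D_{n'}(h')$ is at most $W_{n'}+\mathbb EW_{n'}$, where $W_{n'}=U_{n'}(F\mathbb 1\{F>T_n\})$. Since $T_{2^\ell}$ grows geometrically,
$$\sum_\ell T_{2^\ell}^{p-1}\,\mathbb E[F\mathbb 1\{F>T_{2^\ell}\}]\le C\,\mathbb EF^p<\infty.$$
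By Doob's inequality and the Borel–Cantelli lemma, almost surely $\sup_{n'\ge n}(W_{n'}+\mathbb EW_{n'})\le T_n^{1-p}$ for all large $n=2^\ell$. On the other hand, (5.1) gives
$$R\ge c(\log n/n)^{\gamma(m-1)}\,\frac{T\log n}{n}=cT^{1-p},$$
because $\gamma(m-\frac12)+\frac12=(p-1)(1-\gamma)/2$. This completes the proof. $\square$

### 5.3 Proofs of Theorem 2.2 and Corollary 2.3

For $\mu\in\mathcal M$, let $\mu_{t,h}$ be $h^v$ times the image of $\mu$ under $x\mapsto t-hx$. Then $\mu_{t,h}\in\mathcal M$, and $\int g(K_{t,h})\,d\mu_{t,h}=h^v\int g(K)\,d\mu$ for every bounded Borel $g$.

The design is built in stages, each of which is supplied by the following claim.

**Claim.** *Let $0<w\le1/4$ and $\eta>0$. Let $\alpha\in\mathcal M$ satisfy $\tau^2=\int K^2d\alpha>0$, and let $\pi$ be a finite, compactly supported measure. For every large $n$ there are a number $\theta>0$ and a measure $\lambda$, with $|\lambda|\le2w$, that have two properties.*

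1. *$\lambda$ is a finite sum of members of $\mathcal M$. Their supports are at distance at least $2$ from each other and from the support of $\pi$.*
2. *Let $P_X=\pi'+\lambda+\pi''$ be any design with $0\le\pi'\le\pi$, $\pi''\ge 0$, $|\pi''|\le\theta$ and $\pi''(\operatorname{supp}\lambda)=0$. Then*
$$\mathbb P\{D_n(h_n)\ge c_1w^m\tau R_n(h_n)\}\ge1-\eta,$$
*where $c_1>0$ depends only on $d$, $v$ and $m$.*

*Proof of the claim.* Put $h=h_n$ and $N=\lceil h^{-v/2}\rceil$. Apply Lemma 5.2 with $f=|K|$ and $M=h^{-v}$, and restrict the resulting measure to $\{K>0\}$ or to $\{K<0\}$. We obtain $\beta\in\mathcal M$ such that $K$ has constant sign $\beta$-almost everywhere and
$$h^v|\beta|\le1,\qquad h^v\Big|\int K\,d\beta\Big|\ge \tfrac12c_d\Lambda(h).$$
For centres $b$ and $a_l$, $l=\pm1,\dots,\pm N$, set
$$\lambda=w\beta_{b,h}+\sum_lw\,\alpha_{a_l,h}.$$
Then $|\lambda|\le w(1+2Nh^v|\alpha|)\le2w$ for large $n$. Let $E_z$ be the support of the summand with centre $z$.

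For any $\theta>0$, the centres can be chosen so that property 1 holds and
$$\int_{E_z^c}|K_{z,h}|\,d(\pi+\lambda)\le\theta\qquad\text{for every centre }z.\tag{5.6}$$
To see this, choose them independently and uniformly in $[0,\rho]^d$. For each $x$, the mean of $|K_{z,h}(x)|$ over $z$ is at most $(h^d\rho^{-d}\int K^2)^{1/2}$, and $z$ is independent of the other summands. So both requirements hold with probability tending to one as $\rho\to\infty$.

Let $V_l=V_n(1,h,(a_l,b,\dots,b))$. Let $V_l^0$ be the same statistic with each $K_{z,h}$ replaced by $K_z^0=K_{z,h}\mathbb 1_{E_z}$. By (5.6),
$$\mathbb E|V_l-V_l^0|\le m\kappa^{m-1}(1+\kappa)\theta.\tag{5.7}$$
The restriction of $P_X$ to $E_z$ is the summand with centre $z$, so $\mathbb EV_l^0$ does not depend on $l$. Since the sets $E_z$ are disjoint, for $1\le l\le N$ we have
$$V_l^0-V_{-l}^0=\frac{(n-m)!}{n!}\,\Sigma_lW,\qquad \Sigma_l=\sum_{i=1}^n(K^0_{a_l}-K^0_{a_{-l}})(X_i).$$
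Here $W$ is the sum in Lemma 5.4(b) for $g=K_b^0$.

The mean $\mu$ of $g$ satisfies $|\mu|\ge\frac12c_dw\Lambda(h)$, so $n|\mu|\to\infty$. Also $\mathbb Eg^2\le\kappa|\mu|$, because $g$ has constant sign almost surely. Hence $|W|\ge\frac12(n|\mu|)^{m-1}$ with probability tending to one.

The summands with centres $a_l$ and $a_{-l}$ are translates of each other. Given that $X_i$ falls in one of the two, the choice between them is a uniform sign, independent of the value of the kernel. So Lemma 5.5 applies with $\omega_i=1$ and with $2wh^v\tau^2$ in place of $\tau^2$. Its conditions hold for large $n$ by admissibility. It gives
$$\max_l|\Sigma_l|\ge\tfrac1{10}\tau\sqrt{vw\,nh^v|\log h|}$$
with probability tending to one. Neither of these two probabilities depends on the centres or on $\theta$.

It follows that, for a suitable $c_1$ and all large $n$,
$$\max_l|V_l^0-\mathbb EV_l^0|\ge\tfrac12\max_l|V_l^0-V_{-l}^0|\ge2c_1w^m\tau R_n(h)$$
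with probability at least $1-\eta/2$. Finally, choose $\theta$ so small that (5.7) and Markov's inequality give
$$\max_l|(V_l-\mathbb EV_l)-(V_l^0-\mathbb EV_l^0)|\le c_1w^m\tau R_n(h)$$
with probability at least $1-\eta/2$. The claim follows. $\square$

Let $\pi_0$ be the probability measure with density proportional to $\|x\|^{v-d}$ on the unit ball. Its density is radially nonincreasing, so $\pi_0(B(x,r))\le\pi_0(B(0,r))=r^v$ for $r\le1$. Thus $\pi_0\in\mathcal M$. Lemma 5.2, applied to $K^2$, supplies a measure $\alpha$ with $\tau>0$.

For (i), apply the claim with $\pi=\pi_0$ and $w=1/4$, and let $\eta$ tend to zero slowly with $n$. Take $P_X^{(n)}=(1-|\lambda|)\pi_0+\lambda$.

For (ii), apply the claim successively. At stage $j$, use
$$\pi=\pi_0+\lambda_1+\dots+\lambda_{j-1},\qquad \eta=2^{-j},\qquad w_j=2^{-j-2}\min\{1,\theta_1,\dots,\theta_{j-1}\}.$$
Choose $n_j>n_{j-1}$ large enough for the claim, and such that $w_j^m\tau\ge j\varepsilon_{n_j}$. This yields $\lambda_j$ and $\theta_j$. Put
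$$P_X=\Big(1-\sum_j|\lambda_j|\Big)\pi_0+\sum_j\lambda_j .$$
We have $\sum_j|\lambda_j|\le1/2$ and $\sum_{i>j}|\lambda_i|\le\theta_j$, so property 2 applies to $P_X$ at every stage. By the Borel–Cantelli lemma, almost surely
$$D_{n_j}(h_{n_j})\ge c_1j\varepsilon_{n_j}R_{n_j}(h_{n_j})\qquad\text{for all large }j.$$

For (iii), apply Lemma 5.2 to $K^2$ with $M$ large. Since $I_2(K)=\infty$, this gives measures $\alpha$ with arbitrarily large $\tau$. At stage $j$, choose one with $w_j^m\tau\ge j$, and then proceed as in (ii).

Each of these designs is a sum of members of $\mathcal M$ whose supports are at distance at least $2$. A ball of radius $r<1$ meets at most one of these supports, and a ball of radius $r\ge1$ has mass at most $1\le r^v$. So D holds with $C_0=1$. Also $P_X(B(0,r))\ge r^v/2$ for $r\le1$, so the volume dimension is $v$. This proves Theorem 2.2. $\square$

In Corollary 2.3, sufficiency follows from Theorem 2.1, since $I_2(K)\le2\kappa I_1(K)$ and $\Lambda(h)\le I_1(K)h^v$. Necessity in (i) is Theorem 2.2(iii). For necessity in (ii), apply Theorem 2.2(ii) with $\varepsilon_n=(h_n^v/\Lambda(h_n))^{m-1}$. This sequence tends to zero when $I_1(K)=\infty$, by Lemma 5.1(a). $\square$

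### 5.4 A lower bound on a given design

**Lemma 5.6.** *Let $m\ge2$. Assume D, K and $I_2(K)<\infty$, with $K$ continuous and $K(0)\ne0$. Let $S$ be compact, with $P_X(S)>0$ and $P_X(B(x,r))\ge cr^v$ for $x\in S$ and $r\le1$. Let $Y=\xi g(X)$, where $1\le g\le3$ and $\xi$ is a uniform sign independent of $X$. Put*
$$\varphi(\mathbf y)=\operatorname{sgn}(y_1)\prod_{i=2}^m\min\{|y_i|,3\}.$$
*Let $(h_n)$ be admissible and let $b\in S$. Suppose that, along a sequence $n_j\to\infty$,*
$$\mu_j:=\mathbb E[g(X)K_{b,h_{n_j}}(X)]\ge h_{n_j}^v.$$
*Then $r(\varphi,\cdot)$ and $\mathbb EV_n(\varphi,h,\cdot)$ vanish. Moreover, there is $c>0$ such that, almost surely, for infinitely many $j$,*
$$\sup_{a\in S}|V_{n_j}(\varphi,h_{n_j},(a,b,\dots,b))|\ge c\mu_j^{m-1}\sigma_{n_j}(h_{n_j}).\tag{5.8}$$

*Proof.* The first assertion holds because $\xi_1$ is centred and independent of the other variables. Write $n=n_j$ and $h=h_{n_j}$. We have
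$$\frac{n!}{(n-m)!}V_n(\varphi,h,(a,b,\dots,b))=\sum_{i=1}^n\xi_iK_{a,h}(X_i)W_i,\tag{5.9}$$
where $W_i$ is the sum in Lemma 5.4(b) for the function $gK_{b,h}$. That function has second moment at most $Ch^v$, and $h^v/(n\mu_j^2)\le1/(nh^v)\to0$. So, with probability tending to one, $W_i\ge\frac12(n\mu_j)^{m-1}$ for all $i$.

Let $a_1,\dots,a_N$ be a maximal $2h$-separated subset of $S$. The two bounds on the mass of balls give $N\asymp h^{-v}$. Choose $r_0\le1$ with $|K|\ge|K(0)|/2$ on $B(0,r_0)$. The balls $A_l=B(a_l,r_0h)$ are disjoint, and $\mathbb E[K_{a_l,h}^2(X)\mathbb 1_{A_l}(X)]\ge ch^v$.

Let $\Sigma_l$ be the part of (5.9), at $a=a_l$, that comes from the indices with $X_i\in A_l$. Apply Lemma 5.5 with $\omega_i=\max\{1,2W_i/(n\mu_j)^{m-1}\}$. With probability tending to one, some $l$ satisfies
$$|\Sigma_l|\ge c(n\mu_j)^{m-1}\sqrt{nh^v|\log h|}.$$

Let $l^*$ be the first such index. Condition on the covariates, and reverse all the signs $\xi_i$ with $X_i\notin A_l$. This preserves $\Sigma_l$ and every $|\Sigma_{l'}|$, and hence the event $\{l^*=l\}$. It changes the sign of the rest of (5.9). So, given $l^*=l$, the full sum is at least $|\Sigma_l|$ in absolute value with probability at least $1/2$.

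Thus (5.8) has probability at least $1/3$ for large $j$. It therefore occurs infinitely often with probability at least $1/3$. That event is invariant under finite permutations of the observations, so the Hewitt–Savage law gives it probability one. $\square$

### 5.5 Proof of Theorem 2.4

(i) Condition $(T_k)$ and the monotonicity of the radial envelope give $|K(x)|\le C(1+\|x\|)^{-v/k}$. So Assumption K follows from Lemma 5.3 and $\int K^2\le\kappa\int|K|$. Also $I_2(K)\le CI_k(K)<\infty$.

By Theorem 2.1 and Lemma 5.1(c), it suffices to prove $H(u)=o(u^{-q})$. We already have $H(u)=o(u^{-k})$, so it remains to show that $H(u)=o(u^{-1-(d-v)/s})$.

Suppose that $|K(x)|>u$. Let $\Pi$ be the Taylor polynomial of $K$ at $x$ of degree $\lceil s\rceil-1$. Equivalence of norms on polynomials and scaling give $\int_{B(x,\delta)}|\Pi|\ge cu\delta^d$. On this ball, $|K-\Pi|\le C\delta^s$. Taking $\delta=c'u^{1/s}$ with $c'$ small, we obtain
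$$\int_{B(x,\delta)}|K|\ge cu\delta^d .$$

Fix $\rho>0$ and let $u$ be so small that $\delta\le1$. A maximal $2\delta$-separated subset of $\{|K|>u\}\setminus B(0,\rho+1)$ has at most $Cu^{-1}\delta^{-d}\int_{\|x\|\ge\rho}|K|$ points. Hence
$$H(u)\le(\rho+1)^v+Cu^{-1-(d-v)/s}\int_{\|x\|\ge\rho}|K|.$$
Let $u\to0$ and then $\rho\to\infty$.

(ii) Fix $b\in S$. Let $K_0$ be an even $C^\infty$ probability density supported in $B(0,1)$, with $K_0(0)>0$. Choose $n_j\uparrow\infty$ such that, with $\eta_j=h_{n_j}$,
$$\varepsilon_{n_j}\le4^{-jm},\qquad \eta_j^{v-v/q}\le4^{-j}.$$
Put $u_j=\eta_j^{v/q}$ and $\delta_j=u_j^{1/s}$. Let $S_j$ be the union of $(b-S)/\eta_j$ and its reflection in the origin, and let $O_j$ be the $\delta_j$-neighbourhood of $S_j$. Define
$$K_j=u_j\,\mathbb 1_{O_j}*\big(\delta_j^{-d}K_0(\cdot/\delta_j)\big).$$
Then $K_j$ is even, $0\le K_j\le u_j$, and $K_j=u_j$ on $S_j$. Three bounds hold uniformly in $j$.

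- The derivatives of $K_j$ of order $i$ are $O(u_j\delta_j^{-i})$. So its $\mathcal C^s$ norm is at most $Cu_j\delta_j^{-s}=C$.
- By regularity, $S$ is covered by $C(\eta_j\delta_j)^{-v}$ balls of radius $\eta_j\delta_j$. So $\int K_j\le Cu_j\eta_j^{-v}\delta_j^{d-v}=Cu_j^{1+(d-v)/s-q}\le C$.
- $K_j$ vanishes outside $B(0,C/\eta_j)$. So its integral in $(T_k)$ is at most $Cu_j^k\eta_j^{-v}=Cu_j^{k-q}\le C$.

Let $K$ be the probability density proportional to $K_0+\sum_{j\ge1}2^{-j}K_j$. By these bounds and Minkowski's inequality, $K\in\mathscr K(k,s)$.

On all of $S$ we have $K_{b,\eta_j}\ge c2^{-j}\eta_j^{v/q}$, which exceeds $\eta_j^v$ for large $j$. Apply Lemma 5.6 with $g=1$, so that $\varphi$ agrees with $\operatorname{sgn}(y_1)$ on the data. Almost surely, the ratio in the theorem is at least $c2^{-j(m-1)}4^{jm}$ at $n=n_j$ for infinitely many $j$. $\square$

### 5.6 Proofs of Theorem 3.1 and Corollary 3.5

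The kernels $K^2$ and $|K|$ also satisfy Assumption K and have finite $I_2$. Apply Theorem 2.1, with $m=1$ and $\varphi=1$, to $K$, $K^2$ and $|K|$. We have $\sigma_n(h)/h^v\to0$ uniformly on $[h_n,h_0]$. So, almost surely and uniformly in such $h$ and in $t\in S$,
$$\frac{P_nK_{t,h}}{\mathbb EK_{t,h}(X)}\to1,\qquad P_nK^2_{t,h}=O(h^v),\qquad P_n|K_{t,h}|=O(\Lambda(h)).\tag{5.10}$$

Apply Lemma 5.4(a) to $g_j(i)=K_{t_j,h}(X_i)/(n\mathbb EK_{t_j,h}(X))$, with $\eta=O(1/(nh^v))$. This gives $V_n(1)/\mathbb EV_n(1)\to1$ uniformly, where we suppress $h$ and $\mathbf t$. In particular, $V_n(1)\ge ch^{mv}$ eventually. Now
$$\hat r_n-\bar r_h=\frac{\{V_n(\varphi)-\mathbb EV_n(\varphi)\}-\bar r_h\{V_n(1)-\mathbb EV_n(1)\}}{V_n(1)},$$
so (3.1) follows from Theorem 2.1. The last assertion of Theorem 3.1 follows from $\Lambda(h)=o(h^{v/2})$.

For Corollary 3.5, first use $G$ in place of $G_n$. The weighted estimator is then Stute's estimator for the response $(Y,Y')$, and for the class obtained by multiplying $\mathscr F$ by one bounded function. Its centring is $\bar r_h$, because $\mathbb P(Y\le Y'\mid X,Y)=1-G(Y)$. So (3.1) holds for it.

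By Theorem A.4 and (5.10), replacing $G$ by $G_n$ changes the numerator by
$$O\big(\Lambda(h)^m\sqrt{\log\log n/n}\big).$$
This is $O(R_n(h))$, since $\Lambda(h)\le Ch^{v/2}$. $\square$

### 5.7 Proofs of Theorem 3.2 and Corollary 3.3

**The kernel.** Choose $n_j\uparrow\infty$ such that, with $\eta_j=h_{n_j}$,
$$\varepsilon_{n_j}\le8^{-jm},\qquad\eta_1\le1/2,\qquad\eta_{j+1}\le\eta_j^4.$$
Let $\phi_0$ be a $C^\infty$ probability density on $\mathbb R^v$, supported in the unit ball, with $\phi_0(0)>0$. Let $\chi\in C_c^\infty(\mathbb R^v)$ be even and equal to $1$ on the support of $f$. For $j\ge1$, put
$$\phi_j(x)=\eta_j^{v/2}\chi(\eta_jx)\sin x_1,\qquad x\in\mathbb R^v.$$

If $v=d$, let $K=\sum_{j\ge0}2^{-j}\phi_j$. If $v<d$, take $\zeta\in C_c^\infty(\mathbb R^{d-v})$ with $\zeta(0)=\int\zeta=1$. Put $\delta_0=1$ and $\delta_j=\eta_j^{v/(2(d-v))}$, and let
$$K(x',x'')=\sum_{j\ge0}2^{-j}\phi_j(x')\,\zeta(x''/\delta_j).$$

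Consider the term with index $j\ge1$, without its factor $2^{-j}$. It is bounded by $C\eta_j^{v/2}$ and supported in $B(0,C/\eta_j)$. Its Lipschitz constant is bounded uniformly in $j$, since $\delta_j\ge\eta_j^{v/2}$. If $v=d$, its $L_2$ norm is uniformly bounded. If $v<d$, its $L_1$ norm is at most $C\eta_j^{-v/2}\delta_j^{d-v}=C$.

It follows that $K$ is Lipschitz, square integrable and satisfies $(T_2)$. It is integrable if $v<d$, and it satisfies Assumption K by Lemma 5.3. The terms with $j\ge1$ are odd in $x'$. This gives the assertions about $\int K$, and shows that $K(0)>0$.

**The denominator.** For $t=(t',0)\in S$,
$$h^{-v}\mathbb EK_{t,h}(X)=\int\phi_0(x)f(t'-hx)\,dx+\sum_{j\ge1}2^{-j}\eta_j^{v/2}\int\chi(\eta_jx)f(t'-hx)\sin x_1\,dx .$$
The function $\chi(\eta_jx)f(t'-hx)$ is supported in a set of volume $O((h\vee\eta_j)^{-v})$. Its $v$th derivative in $x_1$ is $O((h\vee\eta_j)^v)$. After $v$ integrations by parts, we see that the integrals in the series are bounded uniformly in $j$, $h$ and $t'$.

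For fixed $j$, as $h\to0$, the integral tends to $f(t')\int\chi(\eta_jx)\sin x_1\,dx=0$, uniformly in $t'$. By dominated convergence, $h^{-v}\mathbb EK_{t,h}(X)\to f(t')$ uniformly on $S$.

**The numerator.** Define $Y$ and $\varphi$ as in Lemma 5.6, with $b=0$ and
$$g(x)=2-\sum_{i\ge1}2^{-i}\sin(x_1/\eta_i).$$
Then
$$\mu_j=\sum_{i\ge0}2^{-i}\int_{\mathbb R^v}\phi_i(-x/\eta_j)\,g(x)f(x)\,dx .$$

The term $i=j$ equals $-2^{-j}\eta_j^{v/2}\int\sin(x_1/\eta_j)g(x)f(x)\,dx$. Expand $-\sin(x_1/\eta_j)g(x)$ as an absolutely convergent trigonometric series. Its constant term is $2^{-j-1}$, and all its other frequencies are at least $1/(2\eta_j)$. By one integration by parts, the term $i=j$ is therefore
$$2^{-j}\eta_j^{v/2}\{2^{-j-1}+O(\eta_j)\}.$$

For $i<j$ we have $\int|\phi_i|\le C\eta_j^{-v/8}$, so these terms contribute $O(\eta_j^{7v/8})$ in total. For $i>j$ we have $\sup|\phi_i|\le C\eta_j^{2v}$, so these terms contribute $O(\eta_j^{2v})$. Since $\eta_j$ decreases doubly exponentially, for large $j$,
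$$\mu_j\ge4^{-j-1}\eta_j^{v/2}\ge\eta_j^v .$$

Lemma 5.6 now applies. Assumption R holds, with $\bar r_h=0$. So Theorem 3.1 gives $0<V_n(1,h_n,\mathbf t)\le Ch_n^{mv}$ on $S^m$ for all large $n$, almost surely. Dividing (5.8) by this bound, we find that almost surely, for infinitely many $j$,
$$\Delta_{n_j}(\eta_j)\ge c\,4^{-j(m-1)}\sqrt{|\log\eta_j|/(n_j\eta_j^{mv})}.$$
Since $\varepsilon_{n_j}\le8^{-jm}$, Theorem 3.2 follows. $\square$

For Corollary 3.3, suppose first that (b) holds. Then $|\log h_n|/(nh_n^{mv})$ is bounded, and Theorem 3.1 gives (a).

If (b) fails, then $nh_n^{mv}/\log n\to0$ along a subsequence, and $|\log h_n|\ge c\log n$ along it. So $\varepsilon_n=\sqrt{nh_n^{mv}/|\log h_n|}$ has lower limit zero. Theorem 3.2 then gives an example with $\limsup\Delta_n(h_n)=\infty$ almost surely. $\square$

## Appendix

The variables $\xi_i$ and $\xi_i^l$ below are independent uniform signs, independent of the observations.

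**Theorem A.1** (Einmahl and Mason, 2005, Proposition 1; Talagrand, 1994). *Let $\mathscr G$ be pointwise measurable and of VC type with envelope $\bar G$. Suppose that $P\bar G^2\le\beta^2$, that $0<\sigma\le\beta$, and that $Pg^2\le\sigma^2$ and $|g|\le b$ for all $g\in\mathscr G$. There are $c_1>0$ and $C_1\ge e$, depending only on the VC characteristics, such that $b\le c_1\sqrt{n\sigma^2/\log(C_1\beta/\sigma)}$ implies*
$$\mathcal E:=\mathbb E\sup_{g}\Big|\sum_{i\le n}\xi_ig(Z_i)\Big|\le C_1\sqrt{n\sigma^2\log(C_1\beta/\sigma)}.$$
*Moreover, Talagrand's inequality in integrated form states that, for $r\ge2$ and an absolute constant $C$,*
$$\Big\|\sup_g n|P_ng-Pg|\Big\|_r\le C\big(\mathcal E+\sigma\sqrt{nr}+br\big).$$

We use the following consequence, obtained by multiplying $\sigma$ and $\beta$ by the same large constant. If $\log(e\beta/\sigma)\le Mr$ and $b\le M\sigma\sqrt{n/r}$, then
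$$\Big\|\sup_g|P_ng-Pg|\Big\|_r\le C\sigma\sqrt{r/n},\tag{A.1}$$
where $C$ depends only on $M$ and the VC characteristics.

**Theorem A.2** (decoupling, symmetrisation and Bonami's inequality; de la Peña and Giné, 1999, Chapter 3). *Let $\mathscr G$ be a uniformly bounded, pointwise measurable class of functions of $j$ variables, not necessarily symmetric. Let $\pi g$ denote $g$ centred in each variable, and let $(Z_i^l)_i$, $l\le j$, be independent copies of $(Z_i)_i$. For $r\ge1$,*
$$\Big\|\sup_g\Big|\sum_{I(j,n)}\pi g(Z_{i_1},\dots,Z_{i_j})\Big|\Big\|_r\le C_j\Big\|\sup_g\Big|\sum_{I(j,n)}\xi^1_{i_1}\cdots\xi^j_{i_j}\,g(Z^1_{i_1},\dots,Z^j_{i_j})\Big|\Big\|_r.$$
*For real coefficients $a_{\mathbf i}$ and $r\ge2$,*
$$\Big\|\sum_{\mathbf i} a_{\mathbf i}\,\xi^1_{i_1}\cdots\xi^j_{i_j}\Big\|_r\le r^{j/2}\Big(\sum_{\mathbf i} a_{\mathbf i}^2\Big)^{1/2}.$$

**Theorem A.3** (Frostman's lemma; Mattila, 1995, Theorem 8.8). *There is $c_d>0$ with the following property. If $E\subset\mathbb R^d$ is Borel and $a$ is a finite number with $0\le a\le\mathcal H(E)$, then $E$ carries a measure in $\mathcal M$ of mass $c_da$.*

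The case $\mathcal H(E)=\infty$ reduces to that of bounded sets, as follows. Suppose that every bounded part of $E$ has content less than $a$. Then every such part has a cover by balls with $\sum r_i^v<a$. Each of these balls meets at most $2^d$ cubes $Q$ of a grid of mesh $2a^{1/v}$. Hence $\mathcal H(E)\le\sum_Q\mathcal H(E\cap Q)\le2^da$, a contradiction.

**Theorem A.4** (Földes and Rejtő, 1981). *In the censoring model of Section 3, with continuous distribution functions and $\mathbb P(Y\wedge Y'>\tau)>0$,*
$$\sup_{y\le\tau}|G_n(y)-G(y)|=O\big(\sqrt{\log\log n/n}\big)\qquad a.s.$$
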